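\documentclass[oribibl]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}

\begin{document}

\title{Lower bounds for monotone programs on\\ monotone polynomial systems,\\ and the cost of reducing nonlinear depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Stewart, Etessami and Yannakakis bounded the number of iterations that decomposed Newton's method needs to approximate the least fixed point of a monotone polynomial system (MPS). Their bound contains the factor $2^f$, where $f$ is the \emph{nonlinear depth} of the system. This factor was known to be necessary for Newton's method itself.

We show, unconditionally, that it is necessary for a large class of methods. A \emph{monotone program} is a straight-line program built from nonnegative linear combinations, products, and the operation $a\mapsto 1/(1-a)$. It is \emph{sound} if the power series it computes is coefficientwise at most that of the least fixed point, as is the case for value iteration and exact Newton's method. On a system with $f$ variables, every sound program with error $\epsilon\le 1/2$ has size $\Omega(2^f\log\frac1\epsilon)$. Decomposed Newton's method matches this up to a constant factor. For $\epsilon\le 4^{-f-2}$, soundness can be replaced by accuracy on a one-parameter family of inputs. If programs may also solve one-variable quadratic equations exactly, nested $k<f$ deep, the lower bound is $\Omega(2^{f-k}\log(\frac1\epsilon)/f)$.

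For sound programs without exact solving, we also show that the products of $2^f$ with the other numerical parameters of the upper bound are unavoidable. Finally, on \emph{every} fixed quadratic system with a critical component, Newton's method is optimal among these programs as $\epsilon\to0$, up to the cost of one iteration.
\end{abstract}

\section{Introduction}

Many questions about recursive Markov chains, probabilistic pushdown systems and stochastic grammars reduce to one numerical problem \cite{EY09}. We are given a \emph{monotone polynomial system} (MPS) $x=P(x)$, consisting of $n$ equations with nonnegative coefficients, and we must approximate its least nonnegative solution $q^*$, the \emph{least fixed point} (LFP), within additive error $\epsilon$.

The standard methods for this problem have a common form. They build the answer up from the coefficients of $P$ by adding, multiplying and solving nonnegative linear systems, and they never count a contribution to $q^*$ twice. Value iteration is of this form. So is Newton's method, which can be exponentially faster than value iteration but still takes exponentially many steps in the worst case. We ask whether a further exponential speedup is possible by the same means, and we show that it is not.

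\medskip
\noindent{\bf Previous Work.}
Etessami and Yannakakis \cite{EY09} proposed applying Newton's method bottom-up to the strongly connected components (SCCs) of an MPS. Esparza, Kiefer and Luttenberger \cite{EKL10a} found systems on which Newton's method needs exponentially many iterations for the first bit. Stewart, Etessami and Yannakakis \cite{SEY} gave the first general upper bound. For a quadratic MPS with $0<q^*\le\mathbf 1$, they proved that
\begin{equation}\label{eq:sey}
O\Big(2^f\Big(\log\frac1\epsilon+d\,n\log\frac{2}{\min\{1,c_{\min}\}\,q^*_{\min}}+d\log\|P(\mathbf 1)\|_\infty\Big)\Big)
\end{equation}
iterations per SCC suffice, even with rounding. Here $c_{\min}$ is the least positive coefficient, $d$ is the depth of the DAG of SCCs, and the \emph{nonlinear depth} $f$ is the largest number of nonlinear SCCs on a path. If $q^*\not\le\mathbf 1$, there is a further term linear in $\log q^*_{\max}$.

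The lower bounds in \cite{EKL10a,SEY} follow the iterates of Newton's method and say nothing about other methods. The PosSLP-hardness result of \cite{EY09} concerns all algorithms, but it gives only conditional evidence. Other methods have been sought. Newton's method can be carried out without subtraction \cite{EKL10b,LS}, and over idempotent semirings it can be accelerated by symbolic substitution \cite{MM}. It is therefore natural to look for a short subtraction-free computation that does the work of exponentially many Newton steps.

The classical lower bounds for monotone and subtraction-free circuits \cite{Val80,JS82,FGK} concern the exact computation of polynomials. They do not address the approximation of a single number by circuits that sum geometric series. Two obvious approaches also fail. A circuit of size $s$ can have degree $2^s$, so degree bounds lose an exponential. A single gate $1/(1-a)$ can have an arbitrarily large derivative, so ill-conditioning alone proves nothing.

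\medskip
\noindent{\bf Our Results.}
We study \emph{monotone programs}. Nonnegative linear combinations, with arbitrary real constants, are free. Each product, of any number of factors, and each \emph{star} $a^*=1/(1-a)$ costs one unit. A program is \emph{sound} if, as a power series in the coefficients of $P$, its output is coefficientwise at most the LFP. The program may be chosen with full knowledge of the instance.

\begin{enumerate}
\item On a chain of $f$ quadratic equations, every sound program with error $\epsilon\le1/2$ has size at least $2^f\ln(1/\epsilon)/200-1$. Decomposed Newton's method has size at most $3\cdot2^f\log(4/\epsilon)$ on this system. If $\epsilon\le4^{-f-2}$, a lower bound of the same order holds for unsound programs that remain accurate when one coefficient is scaled down. On that task, subtraction saves an exponential factor (Section~\ref{sec:chain}).

\item Suppose that we also allow \emph{root gates}, which solve a one-variable quadratic equation exactly. If these are nested at most $k<f$ deep, the size is still $\Omega(2^{f-k}\log(1/\epsilon)/f)$ (Theorem~\ref{thm:chain}). Consequently, among MPSs whose nonlinear SCCs are single variables, lowering the nonlinear depth by $j$ can require $2^{\Omega(j)}$ variables, even if a small error and arbitrary real coefficients are allowed (Corollary~\ref{cor:hier}).

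\item Sound programs without root gates can need size $\Omega(2^fn\log(1/c_{\min}))$, $\Omega(2^fn\log(1/q^*_{\min}))$ or $\Omega(2^f\log q^*_{\max})$ to reach error $1/4$. In each case the other two numerical parameters are bounded (Theorem~\ref{thm:params}).

\item For every fixed quadratic MPS and every variable of \emph{critical depth} $c\ge1$, sound programs without root gates need size $2^c\ln(1/\epsilon)/500-O(1)$, while Newton's method needs at most $2^c\log(1/\epsilon)+O(1)$ iterations (Theorem~\ref{thm:every}).
\end{enumerate}

The proofs rest on a concentration property of monotone programs. In its simplest form it says the following. If a program of size $s$ without root gates computes $\sum_m S_mt^m$, then a single range $2^j\le m<2^{j+1}$ carries an $\Omega(1/s)$ fraction of $\sum_{m\ge1}S_m$. The series of the chain has only an $O(2^{-f})$ fraction of its weight in any such range.

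These are lower bounds in a restricted model, and they do not apply to arbitrary algorithms. For example, the preprocessing of \cite{ESY12} recognizes in polynomial time that the LFP of the chain is $\mathbf 1$. Our results show that an algorithm which avoids the factor $2^f$ has to leave the model.

Section~2 defines the model. Section~3 states the concentration inequalities. Section~4 applies them to the chain, and Section~5 to general MPSs. The proofs of the inequalities, and of one lemma, are in the appendix.

\section{Definitions and Background}

We write $\log$ for the binary logarithm and $\ln$ for the natural logarithm. Every MPS in this paper is quadratic and has a finite LFP $q^*>0$. Its coefficients, among which we count the constant terms, are positive reals. We write $B(x)$ for the Jacobian of $P$.

The dependency graph has an edge from $x_i$ to $x_j$ if $x_j$ occurs in $P_i$. An SCC $C$ is \emph{nonlinear} if its equations contain a monomial of degree two in the variables of $C$. The diagonal block $B_{CC}(q^*)$ has spectral radius at most $1$, and less than $1$ if $C$ is linear \cite{EY09,SEY}. Following \cite{ESY13}, we call $C$ \emph{critical} if this radius equals $1$. The \emph{critical depth} of $x_i$ is the largest number of critical SCCs on a path starting at the SCC of $x_i$. It is at most the nonlinear depth $f$.

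\begin{definition}
A \emph{monotone program} is an acyclic circuit with nonnegative real inputs, one output, and gates of the following kinds:
\begin{itemize}
\item \emph{linear:} $\gamma_0+\gamma_1a_1+\dots+\gamma_ma_m$, with real constants $\gamma_i\ge0$;
\item \emph{product:} $a_1\cdots a_m$, where arguments may be repeated;
\item \emph{star:} $a^*=1/(1-a)$, defined for $a<1$;
\item \emph{root:} $R(a)=1-\sqrt{1-a}$, defined for $a\le1$.
\end{itemize}
Its \emph{size} is the number of product, star and root gates. Its \emph{root depth} is the largest number of root gates on a path. It is \emph{root-free} if it has no root gates.
\end{definition}

If a program is defined at a positive input, then each gate computes a power series with nonnegative coefficients that converges at that input.

For a nonnegative $n\times n$ matrix $A$ of spectral radius less than $1$, Kleene's elimination algorithm computes $A^*=(I-A)^{-1}$ with $O(n^3)$ product and star gates. If the equation $x=a_2x^2+a_1x+a_0$ has a finite positive LFP, then that LFP is
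\begin{equation}\label{eq:quad}
a_0\,a_1^*\,\Big(\tfrac12R\big(4a_0a_2(a_1^*)^2\big)\Big)^*.
\end{equation}
Thus star gates solve linear SCCs, and root gates solve nonlinear SCCs with one variable.

Now regard each coefficient of $P$ as an indeterminate. Value iteration from $\mathbf 0$ then converges formally to a vector $Q$ of power series with nonnegative coefficients. Evaluating $Q$ at the actual coefficients, or at smaller nonnegative ones, gives the LFP of the corresponding system.

\begin{definition}
Consider a monotone program whose inputs are the coefficients of $P$, and which is defined at their actual values. It is \emph{sound for $x_i$} if its output series $S$ is such that $Q_i-S$ has nonnegative coefficients. Its \emph{error} is the value of $Q_i-S$ at the actual coefficients.
\end{definition}

The program may depend arbitrarily on the system and on $\epsilon$. The definition therefore covers adaptive algorithms, and it does not charge them for deciding which gates to evaluate. Value iteration is sound, with any order of updates. The following facts about Newton's method are known \cite{EKL10b,LS,PSS12}; we include the short proof.

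\begin{proposition}\label{prop:newton}
The $j$-th iterate $\nu_j$ of exact Newton's method, started at $\nu_0=\mathbf 0$, is computed by a sound root-free program of size $O(n^3j)$. Every monomial of $Q-\nu_j$ has degree at least $2^j$.
\end{proposition}

\begin{proof}
Let $H$ be the homogeneous quadratic part of $P$, so that $P(x+\delta)=P(x)+B(x)\delta+H(\delta)$. With $r_j=P(\nu_j)-\nu_j$, Newton's method reads
\[
r_0=P(\mathbf 0),\qquad \delta_j=B(\nu_j)^*r_j,\qquad \nu_{j+1}=\nu_j+\delta_j,\qquad r_{j+1}=H(\delta_j).
\]
The series $B(\nu_j)^*$ converges at the actual coefficients \cite[Theorem 4.1]{EKL10a}, so this is a monotone program. Expanding $Q=P(Q)$ around $\nu_j$ gives $Q-\nu_{j+1}=B(\nu_j)^*H(Q-\nu_j)$. Soundness and the degree bound follow by induction.\qed
\end{proof}

Substitution of nonnegative series preserves the coefficientwise order. Hence decomposed Newton's method is sound as well.

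\medskip
\noindent{\bf Reduction to one input.}
A \emph{one-input program} has a single input $t$ and is defined at $t=1$, and hence on $[0,1]$. If it computes $S(t)=\sum_mS_mt^m$, we put
\[
F(\lambda)=S(1)-S(e^{-\lambda})=\sum_mS_m(1-e^{-m\lambda})\qquad(\lambda>0).
\]
The function $F$ is nondecreasing and concave, and it tends to $0$ as $\lambda\to0$. Throughout, $t=e^{-\lambda}$ and $y=1-t$.

To \emph{mark} a set of coefficients of $P$ is to multiply them by $t$, keeping the other coefficients at their actual values. This turns $Q_i$ into a series $Q_i(t)$, and we put $G(\lambda)=Q_i(1)-Q_i(e^{-\lambda})$. It also turns a program for $P$ into a one-input program of the same size and root depth. If the program is sound for $x_i$ and has error at most $\epsilon$, then
\begin{equation}\label{eq:sound}
F'\le G'\qquad\text{and}\qquad G-\epsilon\le F\le G.
\end{equation}
These inequalities are the only consequence of soundness that our lower bounds use.

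\section{Concentration Inequalities for Monotone Programs}

The quantity $\lambda F'(\lambda)=\sum_mS_m\,m\lambda e^{-m\lambda}$ is a smoothed version of the weight that $S$ puts on degrees of order $1/\lambda$. For $0\le\theta<1$, a \emph{$\theta$-envelope} of a one-input program is a continuously differentiable function $M:(0,\infty)\to(0,\infty)$ such that
\[
\lambda F'(\lambda)\le M(\lambda)\qquad\text{and}\qquad 0\le\lambda M'(\lambda)\le\theta M(\lambda)
\]
for all $\lambda>0$. Given an envelope, we put
\[
J=\int_0^\infty\frac{F'(\lambda)}{M(\lambda)}\,d\lambda .
\]
Informally, $J$ counts the orders of magnitude over which the weight of $S$ fills the envelope. The next two theorems limit how much one gate can contribute to $J$.

\begin{theorem}\label{thm:free}
For every $\theta$-envelope of a root-free one-input program of size $s$,
\[
J\le\frac{48\,(s+1)}{(1-\theta)(2-\theta)}.
\]
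\end{theorem}

\begin{theorem}\label{thm:roots}
Let $M$ be a $\theta$-envelope of a one-input program of size $s$ and root depth at most $k$. Suppose that $\theta<2^{-k}$, and that $F\le\Lambda M$ for a constant $\Lambda\ge1$. Then
\[
J\le\frac{4\,(s+1)(1+\ln\Lambda)}{2^{-k}-\theta}.
\]
\end{theorem}

Both theorems are proved in the appendix. In each proof, a higher derivative of $S$ is written as a sum of terms, one for each gate, and the integral of each term is bounded separately. The concentration property stated in the introduction is the case of a constant envelope.

\begin{corollary}
If a root-free one-input program of size $s$ computes $\sum_mS_mt^m$, then for some $j\ge0$,
\[
\sum_{2^j\le m<2^{j+1}}S_m\ \ge\ \frac{S(1)-S(0)}{96\,(s+1)}.
\]
\end{corollary}

\begin{proof}
Let $w$ be the largest of these sums; we may assume $w>0$. Put $\lambda_j=2^j\lambda$. Then
\[
\lambda F'(\lambda)\le w\sum_j2\lambda_je^{-\lambda_j}\le4w\sum_j\int_{\lambda_j/2}^{\lambda_j}e^{-x}\,dx\le4w.
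\]
Apply Theorem~\ref{thm:free} with $M=4w$ and $\theta=0$.\qed
\end{proof}

To bound $J$ from below, we will use the following observation. If $M\le aF+b$ on $(0,\lambda_0]$, where $a,b>0$, then
\begin{equation}\label{eq:J}
J\ \ge\ \int_0^{\lambda_0}\frac{F'}{aF+b}\,d\lambda\ =\ \frac1a\ln\Big(1+\frac{aF(\lambda_0)}{b}\Big).
\end{equation}

\section{A Chain of Nonlinear Components}\label{sec:chain}

Let $\mathcal C_f$ be the MPS
\[
x_i=\tfrac12x_i^2+\tfrac12x_{i-1}\qquad(i=1,\dots,f),
\]
where $x_0$ stands for the constant $1$. This is the example used against Newton's method in \cite{SEY}, which simplifies one from \cite{EKL10a}. Its nonlinear depth is $f$. We mark the constant term, which amounts to setting $x_0=t$. The LFP satisfies $1-x_i=\sqrt{1-x_{i-1}}$, so
\[
Q_f(t)=1-(1-t)^\alpha,\qquad\text{where }\alpha=2^{-f}.
\]

\begin{theorem}\label{thm:chain}
Let $f\ge1$ and $\epsilon>0$. Consider a monotone program of size $s$ and root depth $k<f$, in either of the following situations.
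\begin{itemize}
\item[\rm(S)] The program is sound for $x_f$ in $\mathcal C_f$ and has error at most $\epsilon\le\frac12$. In this case put $L=\ln(1/\epsilon)$.
\item[\rm(U)] It is a one-input program, not necessarily sound, and $|S(t)-Q_f(t)|\le\epsilon\le\frac1{16}$ for all $t\in[0,1]$. In this case put $L=\ln(1+2^{-f-2}/\epsilon)$.
\end{itemize}
Then
\[
s+1\ge\frac{2^{f-k}L}{50f},\qquad\text{and if $k=0$ then}\qquad s+1\ge\frac{2^fL}{200}.
\]
\end{theorem}

Note that in case (U) we have $L\ge\frac12\ln(1/\epsilon)$ whenever $\epsilon\le4^{-f-2}$.

\begin{proof}
Here $G(\lambda)=y^\alpha\le\lambda^\alpha$, and
\[
\lambda G'(\lambda)=\alpha y^\alpha\frac{\lambda}{e^\lambda-1}\le\alpha\lambda^\alpha .
\]
For $\lambda\le1$ we have $\lambda\le2y$, and so $\lambda^\alpha\le\sqrt2\,G(\lambda)$. Also $G(1)\ge\sqrt{1-1/e}>\frac34$. In each case we will find an $\alpha$-envelope $M$ with
\begin{equation}\label{eq:goal}
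F\le2^fM\qquad\text{and}\qquad J\ge2^fL/3 .
\end{equation}

In case (S), take $M=\alpha\lambda^\alpha$. By (\ref{eq:sound}), this is an envelope and $F\le2^fM$. On $(0,1]$ we have $M\le\sqrt2\,\alpha(F+\epsilon)$. Since $F(1)+\epsilon\ge\frac34$ and $\epsilon\le\frac9{16}$, inequality (\ref{eq:J}) gives
\[
J\ge\frac1{\sqrt2\,\alpha}\ln\frac3{4\epsilon}\ge\frac{\ln(1/\epsilon)}{2\sqrt2\,\alpha}\ge\frac{2^fL}3 .
\]

In case (U), take $M=2\alpha\lambda^\alpha+4\epsilon$. By the concavity of $F$,
\[
\lambda F'(\lambda)\le2\big(F(\lambda)-F(\lambda/2)\big)\le2\big(G(\lambda)-G(\lambda/2)\big)+4\epsilon\le M(\lambda),
\]
so $M$ is an envelope. We have $|F-G|\le2\epsilon$, and hence $F\le\lambda^\alpha+2\epsilon\le2^fM$. On $(0,1]$,
\[
M\le2\sqrt2\,\alpha(F+2\epsilon)+4\epsilon\le3\alpha F+7\epsilon .
\]
Since $F(1)\ge\frac58>\frac7{12}$, inequality (\ref{eq:J}) gives $J\ge\frac1{3\alpha}\ln(1+\frac\alpha{4\epsilon})=2^fL/3$.

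This proves (\ref{eq:goal}). If $k=0$, then Theorem~\ref{thm:free} with $\theta=\alpha\le\frac12$ gives $J\le64(s+1)$. For any $k<f$, apply Theorem~\ref{thm:roots} with $\theta=\alpha\le2^{-k-1}$ and $\Lambda=2^f$. Since $1+f\ln2\le1.7f$, it gives $J\le14f\,2^k(s+1)$. Comparing these bounds with (\ref{eq:goal}) proves the theorem.\qed
\end{proof}

In terms of MPSs, the theorem says that nonlinear depth cannot be traded cheaply for more variables.

\begin{corollary}\label{cor:hier}
Consider an MPS with $N$ variables and nonlinear depth $k<f$, in which every nonlinear SCC consists of one variable. Mark any set of its coefficients. If some coordinate of the LFP is within $4^{-f-2}$ of $1-(1-t)^{2^{-f}}$ for all $t\in[0,1]$, then $N=\Omega(2^{(f-k)/3})$.
\end{corollary}

\begin{proof}
Solve the SCCs bottom-up, the linear ones by elimination and the nonlinear ones by (\ref{eq:quad}). This gives a one-input program of size $O(N^3)$ and root depth at most $k$. Apply case (U) of Theorem~\ref{thm:chain}, in which $L\ge f\ln2$.\qed
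\end{proof}

The corollary needs no bound on $c_{\min}$ or $q^*_{\min}$. It does need some restriction on the nonlinear SCCs. Indeed, if we set $x_0=(1-\gamma)t+\gamma x_f$ in $\mathcal C_f$, the system becomes strongly connected. Then $v=1-x_f$ satisfies $|v^{2^f}-y|\le\gamma$, so $|v-y^\alpha|\le\gamma^\alpha$, which tends to $0$ with $\gamma$.

\medskip
\noindent{\bf How good are our lower bounds?}
Decomposed Newton's method matches Theorem~\ref{thm:chain}(S) up to a constant factor when $k=0$. For general $k$, it matches the theorem up to a factor $O(f)$ and an additive term $O(k)$.

\begin{proposition}\label{prop:upper}
For $0\le k<f$ and $0<\epsilon\le\frac12$, there is a sound program for $x_f$ in $\mathcal C_f$ with error at most $\epsilon$, root depth $k$, and size at most $5k+3\cdot2^{f-k}\log(4/\epsilon)$.
\end{proposition}

\begin{proof}
Solve the first $k$ equations exactly by (\ref{eq:quad}). As $a_1=0$, this takes five gates for each equation. For $i>k$, put $\epsilon_i=4(\epsilon/4)^{2^{f-i}}$, and apply $j_i=\lceil\log(2/\epsilon_i)\rceil\le2^{f-i}\log(4/\epsilon)$ Newton iterations to equation $i$. In the form given in Proposition~\ref{prop:newton}, each iteration takes at most three gates.

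Suppose that the value computed for $x_{i-1}$ is $1-r^2$, where $0\le r\le\epsilon_i/2$. In terms of $z=1-x_i$, a Newton step is $z\mapsto(z+r^2/z)/2$. It starts from $z=1$, keeps $z\ge r$, and at least halves $z-r$. So the error in $x_i$ is at most $r+2^{-j_i}\le\epsilon_i$. Since $\sqrt{\epsilon_i}=\epsilon_{i+1}/2$ and $\epsilon_f=\epsilon$, the claim follows by induction.\qed
\end{proof}

A sound program with error $\epsilon$ is accurate to within $\epsilon$ for all $t\in[0,1]$. So case (U) is equally tight for $\epsilon\le4^{-f-2}$.

The lower bound in case (U) is caused by monotonicity. Using subtraction, division and real constants, a straight-line program of length $O(\log\log(1/\eta))$ approximates $\sqrt x$ on $[0,1]$ within $\eta$ \cite[Theorem 1.1, $p=2$]{GN}. Adding $\eta$ and dividing by $1+2\eta$ gives an approximation within $2\eta$ that maps $[0,1]$ to itself. Take $\eta=(\epsilon/4)^{2^f}$ and apply this map $f$ times to $1-t$. By the error recursion in the last proof, the result is within $\epsilon$ of $(1-t)^\alpha$. For $\epsilon=4^{-f-2}$ this takes $O(f^2)$ operations, whereas root-free monotone programs need $\Theta(f2^f)$ gates.

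\section{General Monotone Polynomial Systems}

We first show that each of the other numerical parameters in the bound of \cite{SEY} must appear, and must be multiplied by $2^f$.

\begin{theorem}\label{thm:params}
Let $f,r,b\ge1$ be integers, with $b$ a power of $2$. In each of the following cases there are an MPS of nonlinear depth $f$ with the stated parameters, and a variable of that MPS, such that every sound root-free program for this variable with error at most $\frac14$ has size $s$ satisfying the stated bound.
\begin{enumerate}
\item $n=r+f+O(\log 2rb)$, $\ c_{\min}=2^{-b}$, $\ \frac12\le q^*_{\min}\le q^*_{\max}\le1$;\\ then $s+1\ge2^frb/400$.
\item $n=r+f+O(\log 2rb)$, $\ c_{\min}=\frac12$, $\ q^*_{\min}=2^{-b}$, $\ q^*_{\max}\le1$;\\ then $s+1\ge2^frb/400$.
\item $n=f+\log b+2$, $\ c_{\min}=\frac12$, $\ q^*_{\min}=1$, $\ q^*_{\max}=2^b$;\\ then $s+1\ge2^fb/400$.
\end{enumerate}
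\end{theorem}

For $r\ge f+\log b$, the first two bounds are $\Omega(2^fn\log(1/c_{\min}))$ and $\Omega(2^fn\log(1/q^*_{\min}))$. They differ from the corresponding terms of (\ref{eq:sey}) by the factor $d$, and in counting gates rather than iterations.

\begin{proof}
(1) Put $\eta=2^{-b}$ and $\gamma=\eta^r$. Let $K=2^m$ be the largest power of $2$ with $K\le rb+1$. Then $K\ge2$ and $K>rb/2$. Take the equations of $\mathcal C_{f-1}$ (there are none if $f=1$), and add
\[
w_i=\eta w_{i-1}+(1-\eta)x_{f-1}\quad(1\le i\le r),\qquad z_i=\tfrac12z_i^2+\tfrac12z_{i-1}\quad(1\le i\le m),
\]
where $w_0$ means $z_m$ and $z_0$ means $w_r$. The new variables form one nonlinear SCC, so the nonlinear depth is $f$. Since $P(\mathbf 1)=\mathbf 1$, we have $q^*\le\mathbf 1$. The variable we consider is $z_m$.

Mark the terms containing $x_0$, so that $x_0=t$. At the LFP, $1-x_{f-1}=y^\beta$ with $\beta=2^{1-f}$, and $w_r=\gamma z_m+(1-\gamma)x_{f-1}$. Hence $v=1-z_m$ satisfies
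\begin{equation}\label{eq:v}
v^K-\gamma v=(1-\gamma)y^\beta .
\end{equation}
For $t<1$ this forces $v^{K-1}>\gamma$. As $t\to1$, therefore, $v$ tends to $\gamma^{1/(K-1)}\le\frac12$. So $z_m\ge\frac12$ at $t=1$, and the equations show that every other coordinate of $q^*$ is at least $z_m$.

Differentiating (\ref{eq:v}) gives
\[
y\frac{dv}{dy}=\beta v\,\frac{v^{K-1}-\gamma}{Kv^{K-1}-\gamma}\le\frac\beta K .
\]
Thus $\lambda G'(\lambda)=\frac{\lambda}{e^\lambda-1}\,y\frac{dv}{dy}\le\beta/K$, and by (\ref{eq:sound}) the constant $M=\beta/K$ is a $0$-envelope. At $t=0$ we have $z_m=0$, so $G(\infty)\ge\frac12$ and $F(\infty)\ge\frac14$. Theorem~\ref{thm:free} now gives
\[
24(s+1)\ge J\ge\frac{K}{4\beta}>\frac{2^frb}{16}.
\]

(2) Add the equations $h_0=\frac12$, $\bar h_0=\frac12$, and
\[
h_i=h_{i-1}^2,\qquad \bar h_i=\bar h_{i-1}+\bar h_{i-1}h_{i-1}\qquad(1\le i\le\log b).
\]
Their solution has $h_{\log b}=\eta$ and $\bar h_{\log b}=1-\eta$. Use these two variables in place of the coefficients $\eta$ and $1-\eta$ in part (1). The nonlinear depth and the function $G$ do not change, so the same proof applies.

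(3) To $\mathcal C_f$ add $h_0=2$, $h_i=h_{i-1}^2$ for $1\le i\le\log b$, and $z=h_{\log b}\,x_f$. Consider the variable $z$, and set $x_0=t$. If we divide the output of the program by $2^b$, then (\ref{eq:sound}) holds with the function $G$ of $\mathcal C_f$ and with $\epsilon=2^{-b-2}$. The proof of Theorem~\ref{thm:chain}(S) gives $s+1\ge2^f(b+2)\ln2/200$.\qed
\end{proof}

Next we turn from worst-case examples to arbitrary systems. We need to know how the LFP behaves as $t\to1$. That the exponents which arise here are dyadic was shown by Banderier and Drmota \cite{BD15}. The appendix proves the form that we use.

\begin{lemma}\label{lem:exp}
Mark all coefficients of an MPS. Let $x_i$ have critical depth $c$, and put $\alpha=2^{-c}$. Then there is an $a>0$ such that $G(\lambda)\sim a\lambda^\alpha$ and $\lambda G'(\lambda)\sim a\alpha\lambda^\alpha$ as $\lambda\to0$.
\end{lemma}

\begin{theorem}\label{thm:every}
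Let $x=P(x)$ be a quadratic MPS with LFP $q^*>0$, and let $x_i$ have critical depth $c\ge1$. There is a constant $C_P$ such that the following hold for all $0<\epsilon<1$.
\begin{enumerate}
\item If a sound program for $x_i$ has error at most $\epsilon$, size $s$ and root depth $k<c$, then
\[
s\ge\frac{2^{c-k}}{100c}\ln\frac1\epsilon-C_P,\qquad\text{and if $k=0$ then}\qquad s\ge\frac{2^c}{500}\ln\frac1\epsilon-C_P .
\]
\item Exact Newton's method, without decomposition, has error at most $\epsilon$ in $x_i$ after at most $2^c\log(1/\epsilon)+C_P$ iterations.
\end{enumerate}
Thus, for all sufficiently small $\epsilon$, the size of Newton's method is within a factor $O(n^3)$ of that of the smallest sound root-free program for $x_i$.
\end{theorem}

\begin{proof}
Mark all coefficients, and take $a$ and $\alpha$ from Lemma~\ref{lem:exp}.

(1) Put $\theta=3\alpha/2\le\frac34$ and $M=2a\alpha\lambda^\alpha+b\lambda^\theta$, with $b>0$ to be chosen. By Lemma~\ref{lem:exp}, the inequalities $\lambda G'\le M$ and $G\le2^cM$ hold on an interval $(0,\lambda_1]$ that does not depend on $b$. Since $\lambda G'\le G\le q_i^*$, they hold for all $\lambda$ if $b$ is large enough. Fix such a $b$. By (\ref{eq:sound}), $M$ is a $\theta$-envelope and $F\le2^cM$.

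As $\lambda\to0$ we have $M/G\to2\alpha$. So there is a $\lambda_0$, independent of the program and of $\epsilon$, such that $M\le3\alpha G\le3\alpha(F+\epsilon)$ on $(0,\lambda_0]$. By (\ref{eq:J}),
\[
J\ge\frac{2^c}3\ln\frac{G(\lambda_0)}\epsilon .
\]
If $k=0$, Theorem~\ref{thm:free} gives $J\le154(s+1)$. For any $k<c$ we have $2^{-k}-\theta\ge2^{-k-2}$, and Theorem~\ref{thm:roots} with $\Lambda=2^c$ gives $J\le28c\,2^k(s+1)$. Both claims follow.

(2) Write $Q_i(t)=\sum_mq_mt^m$. By Proposition~\ref{prop:newton} and Lemma~\ref{lem:exp}, the error after $j$ iterations is at most
\[
\sum_{m\ge2^j}q_m\le\frac{G(2^{-j})}{1-1/e}=O(2^{-j\alpha}),
\]
where the implied constant depends only on $P$.\qed
\end{proof}

\appendix

\section{Auxiliary Lemmas and Remaining Proofs}

Fix a one-input program of size $s$. We may assume that its output is not constant, since otherwise $J=0$. Absorb all constant gates into linear gates. Then delete the wires of weight zero and the gates that do not lead to the output. This increases neither the size nor the root depth, and every remaining gate computes a nonconstant series.

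We regard all values as functions of $\lambda>0$, and we put $D=-d/d\lambda=t\,d/dt$. Thus $DS=F'$ and $D^2S=-F''$. It is convenient to take $u=-\lambda$ as the input, so that $Du=1$ and $D^2u=0$, and to treat $t=\exp(u)$ as one more gate. There are then at most $s+1$ \emph{nonlinear} gates, meaning product, star, root and exponential gates.

For a gate $g=\psi(a_1,\dots,a_m)$, let $\psi_i,\psi_{ij},\psi_{ijl}$ be the partial derivatives of $\psi$ at the current arguments. Repeated arguments are treated as separate wires. Put
\[
\sigma_g=\sum_{i,j}\psi_{ij}\,Da_i\,Da_j,\qquad
\kappa_g=\sum_{i,j,l}\psi_{ijl}\,Da_i\,Da_j\,Da_l,\qquad
\mu_g=\frac{Dg}{g}.
\]
Give the $i$-th wire into $g$ the weight $\psi_i$. Let $\tau_g$ be the sum, over all paths from $g$ to the output, of the product of the weights on the path. This is the adjoint used in reverse-mode differentiation \cite{BS83}. Each weight is a nonzero series in $t$ with nonnegative coefficients, so $\tau_g>0$ and $D\tau_g\ge0$.

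Finally, let $\hat g$ be the value of $g$ at $t=1$, and put $\Delta_g=\hat g-g>0$. In particular, $\Delta_u=\lambda$ and $\Delta_S=F$.

\begin{lemma}\label{lem:adj}
\begin{enumerate}
\item If $v_u=0$, and $v_g=\sum_i\psi_iv_{a_i}+w_g$ at every gate, then $v_S=\sum_g\tau_gw_g$.
\item At every gate, $\Delta_g\ge\sum_i\psi_i\Delta_{a_i}$.
\item For every gate, $\tau_gDg\le F'$ and $\tau_g\Delta_g\le F$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (1) follows by unrolling the recurrence. Part (2) holds because each $\psi$ is convex along nonnegative directions. For part (3), both $v_h=Dh$ and $v_h=\Delta_h$ are nonnegative and satisfy $v_h\ge\sum_i\psi_iv_{a_i}$ at every gate $h$. By induction in topological order, $v_h$ is at least $v_g$ times the total weight of the paths from $g$ to $h$. Now let $h$ be the output.\qed
\end{proof}

\begin{lemma}\label{lem:gates}
At a linear gate, $\sigma_g=\kappa_g=0$. At a product, star or exponential gate, $0\le\sigma_g\le2g\mu_g^2$ and $0\le\kappa_g\le6g\mu_g^3$. At every gate, $\mu_g$ is a positive nonincreasing function of $\lambda$.
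\end{lemma}

\begin{proof}
For a product, $\mu_g=\sum_i\mu_{a_i}$. The quantities $\sigma_g/g$ and $\kappa_g/g$ consist of those terms in the expansions of $\mu_g^2$ and $\mu_g^3$ that have distinct indices. For a star, $\psi'=g^2$, $\psi''=2g^3$ and $\psi'''=6g^4$, so both upper bounds are equalities. For the exponential, $\mu_g=1$ and $\sigma_g=\kappa_g=g$. Finally, $g$ is a nonnegative combination of the functions $e^{-m\lambda}$. Hence $\ln g$ is convex in $\lambda$, and its derivative is $-\mu_g$.\qed
\end{proof}

Given an envelope $M$, we put $\ell_g=\lambda\mu_g$ and $V_g=\tau_gg/M$. By Lemma~\ref{lem:adj}(3),
\begin{equation}\label{eq:cap}
V_g\ell_g=\frac{\lambda\tau_gDg}{M}\le\frac{\lambda F'}{M}\le1 .
\end{equation}

\subsection{Proof of Theorem \ref{thm:free}}

We first bound the third derivative of the output by a sum over the gates.

\begin{lemma}\label{lem:third}
In a root-free program, $D^3S\le6\sum_g\mu_g^2\,D(\tau_gg)$, where the sum is over the nonlinear gates.
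\end{lemma}

\begin{proof}
By the chain rule,
\begin{align*}
D^2g&=\sum_i\psi_iD^2a_i+\sigma_g,\\
D^3g&=\sum_i\psi_iD^3a_i+3\sum_{i,j}\psi_{ij}\,D^2a_i\,Da_j+\kappa_g,\\
D\sigma_g&=2\sum_{i,j}\psi_{ij}\,D^2a_i\,Da_j+\kappa_g .
\end{align*}
Lemma~\ref{lem:adj}(1) therefore gives
\[
D^2S=\sum_g\tau_g\sigma_g\qquad\text{and}\qquad 2D^3S=\sum_g\tau_g(3D\sigma_g-\kappa_g).
\]
Apply $3D$ to the first identity and subtract the second. The terms containing $D\sigma_g$ cancel, and we obtain
\[
D^3S=\sum_g(3\sigma_gD\tau_g+\tau_g\kappa_g).
\]
By Lemma~\ref{lem:gates}, linear gates contribute nothing, and a nonlinear gate contributes at most $6\mu_g^2(gD\tau_g+\tau_gDg)$.\qed
\end{proof}

Next we show that the total contribution of one gate is bounded by an absolute constant.

\begin{lemma}\label{lem:eight}
For every gate $g$, $\ \displaystyle\int_0^\infty\ell_g^2\,\frac{D(\tau_gg)}{M}\,d\lambda\le8$.
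\end{lemma}

\begin{proof}
We drop the subscript $g$. Since $\mu$ is nonincreasing,
\[
\ell(\lambda/2)\ge\ell(\lambda)/2\qquad\text{and}\qquad g(\lambda/2)\ge g(\lambda)e^{\ell(\lambda)/2}.
\]
The function $\tau/M$ is nonincreasing too, so $V(\lambda/2)\ge V(\lambda)e^{\ell(\lambda)/2}$. Applying (\ref{eq:cap}) at $\lambda/2$, we conclude that
\[
V\le\frac{2e^{-\ell/2}}{\ell}\qquad\text{for every }\lambda .
\]
Thus $\ell\le\varphi(V)$, where $\varphi$ is the inverse of the decreasing bijection $x\mapsto2e^{-x/2}/x$ of $(0,\infty)$. As $M$ is nondecreasing, we also have $0\le D(\tau g)/M\le DV$. The integral is therefore at most
\[
\int_0^\infty\varphi(V)^2\,DV\,d\lambda\le\int_0^\infty\varphi(v)^2\,dv=\int_0^\infty2x\cdot\frac{2e^{-x/2}}x\,dx=8 .
\]
The first equality holds because $\{v:\varphi(v)>x\}$ has measure $2e^{-x/2}/x$.\qed
\end{proof}

Multiply the inequality of Lemma~\ref{lem:third} by $\lambda^2/M$ and integrate. By Lemma~\ref{lem:eight},
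\begin{equation}\label{eq:48}
\int_0^\infty\frac{\lambda^2D^3S}{M}\,d\lambda\le48(s+1).
\end{equation}

It remains to compare this integral with $J$. Fix $m\ge1$, and consider the probability density on $(0,\infty)$ proportional to $\lambda^{-\theta}e^{-m\lambda}$. Under this density, $(m\lambda)^2$ has mean $(1-\theta)(2-\theta)$. The functions $(m\lambda)^2$ and $\lambda^\theta/M(\lambda)$ are both nondecreasing. By Chebyshev's integral inequality, the mean of their product is at least the product of their means. That is,
\[
\int_0^\infty\frac{\lambda^2m^3e^{-m\lambda}}{M}\,d\lambda\ \ge\ (1-\theta)(2-\theta)\int_0^\infty\frac{me^{-m\lambda}}{M}\,d\lambda .
\]
Multiplying by $S_m$ and summing over $m$, we see that the left side of (\ref{eq:48}) is at least $(1-\theta)(2-\theta)J$. This proves Theorem~\ref{thm:free}.\qed

\subsection{Proof of Theorem \ref{thm:roots}}

Root gates do not satisfy the bounds on $\sigma_g$ and $\kappa_g$ in Lemma~\ref{lem:gates}. We split their contribution to the second derivative into two parts. The first part is controlled by the root depth, and the second has a bounded integral.

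For a root gate $g=R(a)$, write $r=1-g$ and $\hat r=1-\hat g$, so that $0\le\hat r<r$. Then
\[
\psi'=\frac1{2r},\qquad Da=2r\,Dg,\qquad \sigma_g=\frac{(Dg)^2}{r},\qquad \Delta_g=r-\hat r,\qquad \Delta_a=r^2-\hat r^2 .
\]
Put $\omega_g=\lambda(Dg)^2/(r+\hat r)$ at root gates, and $\omega_g=0$ at all other gates.

\begin{lemma}\label{lem:second}
If the root depth is at most $k$, then
\[
F'+\lambda F''\ \ge\ 2^{-k}F'-\sum_g\tau_g(\lambda\sigma_g-\omega_g).
\]
\end{lemma}

\begin{proof}
Put $E_g=\lambda(Dg)^2/\Delta_g$, so that $E_u=1$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:adj}(2),
\[
(Dg)^2=\Big(\sum_i\psi_iDa_i\Big)^2\le\Delta_g\sum_i\psi_i\frac{(Da_i)^2}{\Delta_{a_i}} .
\]
Hence $E_g\le\sum_i\psi_iE_{a_i}$ at every gate. At a root gate we have $\psi'E_a=2r\lambda(Dg)^2/(r^2-\hat r^2)$, and so
\begin{equation}\label{eq:omega}
\omega_g=\psi'E_a-E_g=\frac{r-\hat r}{2r}\,\psi'E_a\le\tfrac12\psi'E_a .
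\end{equation}

Define $Y_u=1$ and $Y_g=\sum_i\psi_iY_{a_i}-\omega_g$. Let $k_g$ be the largest number of root gates on a path ending at $g$. We claim that
\[
Y_g\ge E_g\qquad\text{and}\qquad Y_g\ge2^{-k_g}Dg .
\]
Both are equalities at $u$. At a gate other than a root gate, they follow by induction from $E_g\le\sum_i\psi_iE_{a_i}$ and $Dg=\sum_i\psi_iDa_i$. At a root gate, the induction hypothesis and (\ref{eq:omega}) give $Y_g\ge\psi'E_a-\omega_g=E_g$, and also
\[
Y_g\ge\psi'Y_a-\tfrac12\psi'E_a\ge\tfrac12\psi'Y_a\ge2^{-k_a-1}Dg .
\]
This proves the claim. In particular, $Y_S\ge2^{-k}F'$.

Now put $Z_g=Dg-\lambda D^2g$. Then $Z_u=1$, $Z_S=F'+\lambda F''$, and $Z_g=\sum_i\psi_iZ_{a_i}-\lambda\sigma_g$. Applying Lemma~\ref{lem:adj}(1) to $Y-Z$ gives $Y_S-Z_S=\sum_g\tau_g(\lambda\sigma_g-\omega_g)$, and the lemma follows.\qed
\end{proof}

\begin{lemma}\label{lem:source}
Suppose that $F\le\Lambda M$ with $\Lambda\ge1$. For every nonlinear gate $g$, the function $\tau_g(\lambda\sigma_g-\omega_g)/M$ is nonnegative, and its integral over $(0,\infty)$ is at most $4(1+\ln\Lambda)$.
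\end{lemma}

\begin{proof}
At a root gate, (\ref{eq:cap}) gives
\[
0\le\frac{\tau_g(\lambda\sigma_g-\omega_g)}M=\frac{\lambda\tau_gDg}{M}\cdot\frac{\hat r\,Dg}{r(r+\hat r)}\le\frac{\hat r}{r^2}\,\frac{dr}{d\lambda}.
\]
The right side vanishes if $\hat r=0$. Otherwise its integral is at most $\int_{\hat r}^\infty\hat r\,r^{-2}\,dr=1$.

At any other nonlinear gate, the function lies between $0$ and $2V_g\ell_g\mu_g$, by Lemma~\ref{lem:gates}. Put $\xi=\ln(\hat g/g)=\int_0^\lambda\mu_g$. Since $\mu_g$ is nonincreasing, $\ell_g\le\xi$. By Lemma~\ref{lem:adj}(3),
\[
V_g(e^\xi-1)=\frac{\tau_g\Delta_g}M\le\frac FM\le\Lambda .
\]
Together with (\ref{eq:cap}) and the inequality $\xi/(e^\xi-1)\le e^{-\xi/2}$, this gives $V_g\ell_g\le\min\{1,\Lambda e^{-\xi/2}\}$. As $d\xi=\mu_g\,d\lambda$, the integral is at most
\[
2\int_0^\infty\min\{1,\Lambda e^{-\xi/2}\}\,d\xi=4(1+\ln\Lambda),
\]
as required.\qed
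\end{proof}

By Lemma~\ref{lem:second} and the inequality $\lambda M'\le\theta M$,
\[
\frac{d}{d\lambda}\Big(\frac{\lambda F'}M\Big)\ \ge\ (2^{-k}-\theta)\frac{F'}M-\sum_g\frac{\tau_g(\lambda\sigma_g-\omega_g)}M .
\]
Only the nonlinear gates contribute to the sum. Integrate over an interval $[\lambda_1,\lambda_2]$, and use Lemma~\ref{lem:source} and the fact that $\lambda F'/M\ge0$. This yields
\[
(2^{-k}-\theta)\int_{\lambda_1}^{\lambda_2}\frac{F'}M\,d\lambda\ \le\ \frac{\lambda_2F'(\lambda_2)}{M(\lambda_2)}+4(s+1)(1+\ln\Lambda).
\]
The first term on the right tends to $0$ as $\lambda_2\to\infty$, because $F'$ decays exponentially and $M$ is nondecreasing. Letting also $\lambda_1\to0$ proves Theorem~\ref{thm:roots}.\qed

\subsection{Proof of Lemma \ref{lem:exp}}

The marked system is $x=tP(x)$. Put $\delta=q^*-Q(t)\ge0$, so that $\delta\to0$ as $y\to0$. We write $\asymp$ for equality up to positive constant factors as $y\to0$. Since $P$ is quadratic,
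\[
\delta=P(q^*)-P(Q)+yP(Q)=B(q^*-\delta/2)\,\delta+yP(Q).
\]
Fix an SCC $C$. Put $\beta_C=y+\sum_j\delta_j$, where $j$ ranges over the variables outside $C$ that occur in the equations of $C$. The rows in $C$ read
\[
\delta_C=B_{CC}(q^*-\delta/2)\,\delta_C+h,\qquad\text{where }h\ge0\text{ and }\|h\|_\infty\asymp\beta_C .
\]
The estimate for $h$ holds because $P(Q)\to q^*>0$, and because the entries of $B(q^*-\delta/2)$ that correspond to edges have positive limits.

If $C$ is not critical, then $(I-B_{CC}(q^*-\delta/2))^{-1}$ tends to a matrix with finite positive entries. Hence $\delta_l\asymp\beta_C$ for all $l\in C$.

Suppose that $C$ is critical. The inequalities $\delta_l\ge B_{lj}(q^*-\delta/2)\,\delta_j$, taken along the edges of $C$, show that all coordinates of $\delta_C$ have the same order. Let $v>0$ be a left eigenvector of the irreducible matrix $B_{CC}(q^*)$ for the eigenvalue $1$. Then
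\[
v^{\mathsf T}h=v^{\mathsf T}\big(B_{CC}(q^*)-B_{CC}(q^*-\delta/2)\big)\,\delta_C .
\]
The left side has order $\beta_C$. The right side is a fixed nonnegative combination of products $\delta_l\delta_j$, where $l\in C$ and $x_j$ occurs in the equations of $C$. The products with $j\notin C$ are $o(\beta_C)$. So products with $j\in C$ must occur, and their combination has order $\beta_C$. Hence $\delta_l\asymp\sqrt{\beta_C}$ for all $l\in C$.

By induction over the DAG of SCCs, $\delta_i\asymp y^\alpha$ with $\alpha=2^{-c}$. The LFP is a semialgebraic function of $y$, so $\delta_i$ has a convergent Puiseux expansion for small $y>0$. Its leading term must be $ay^\alpha$ for some $a>0$, and the expansion can be differentiated term by term. Substituting $y=1-e^{-\lambda}$ gives both claims.\qed

\end{document}
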